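\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nested Sketched Primal-Dual Method with Optimal Matrix-Vector Complexity for Semidefinite Saddle-Point Problems}
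\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilinear saddle-point problems whose primal variable is a positive semidefinite matrix of bounded trace. They include semidefinite feasibility, eigenvalue optimization and risk minimization over matrices. Accelerated methods for these problems compute an eigenvalue decomposition in every iteration, while methods that use only matrix-vector products have had slower rates. We give a primal-dual method that keeps the accelerated rate at an amortized cost of polylogarithmically many approximate eigenvectors per iteration. It finds an $\epsilon$-optimal solution with $\tilde O(\epsilon^{-3/2})$ matrix-vector products, improving the previous bound $\tilde O(\epsilon^{-5/2})$. For smooth losses it needs $\tilde O(\epsilon^{-1})$ products, improving the $\tilde O(\epsilon^{-3/2})$ of the Frank--Wolfe method. We also prove that, up to logarithmic factors, both bounds are optimal among all randomized algorithms that output a solution matrix.
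\end{abstract}

\section{Introduction}
Let $\cX$ be the set of $d\times d$ positive semidefinite matrices with unit trace. Given symmetric matrices $C,A_1,\dots,A_n$, we consider the \emph{saddle-point problem}
\begin{equation}\label{eq:sp}
\min_{X\in\cX}\max_{y\in\cY}\Big\{\ip{C}{X}+\sum_{i=1}^ny_i\ip{A_i}{X}-h(y)\Big\},
\end{equation}
where $h$ is a closed convex function with domain $\cY\subset\R^n$. Write $\cA X=(\ip{A_i}{X})_{i=1}^n$ and $M(y)=C+\sum_iy_iA_i$. The \emph{primal} and \emph{dual} objectives of \eqref{eq:sp} are
\[
P(X)=\ip CX+h^*(\cA X),\qquad D(y)=\lambda_{\min}(M(y))-h(y),
\]
where $h^*$ is the convex conjugate of $h$. We work under the following assumption. Other scalings, and problems with several matrix variables, are treated in Section~\ref{sec:app}.

\begin{assumption}\label{as}
The matrices $C,A_1,\dots,A_n$ have spectral norm at most one. For some $\gamma\in[0,1]$, one of the following holds.
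\begin{itemize}
\item \emph{Game setting.} $\cY$ is the probability simplex and $h(y)=\ip by+\gamma\psi(y)$, where $b\in\R^n$ and $\psi(y)=\sum_iy_i\ln(ny_i)$.
\item \emph{Risk setting.} $h(y)=\frac1n\sum_i\phi_i^*(ny_i)$, where each $\phi_i:\R\to\R$ is convex, $1$-Lipschitz and, if $\gamma>0$, $(1/\gamma)$-smooth. Here we put $\psi(y)=\frac n2\sum_iy_i^2$.
\end{itemize}
\end{assumption}

In both settings $\cY$ lies in the unit $\ell_1$ ball, $\psi$ is $1$-strongly convex in the $\ell_1$ norm, $0\le\psi\le\ln(2n)$ on $\cY$, and $h-\gamma\psi$ is convex. Examples of \eqref{eq:sp} include:
\begin{itemize}
\item \emph{Semidefinite feasibility and eigenvalue optimization.} In the game setting with $\gamma=0$ and $C=0$, $P(X)$ is the largest violation of the constraints $\ip{A_i}X\le b_i$. The dual problem optimizes an extreme eigenvalue over a convex hull of matrices.
\item \emph{Matrix risk minimization.} In the risk setting, $P(X)=\ip CX+\frac1n\sum_i\phi_i(\ip{A_i}X)$. This covers trace regression and distance metric learning.
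\end{itemize}

We access the data by two operations. A \emph{product} returns $M(w)v$ for given $w\in\R^n$ and $v\in\R^d$. A \emph{measurement} returns $(u^TA_iv)_{i=1}^n$ for given $u,v\in\R^d$. Let $N\ge n+d$ bound the cost of either operation. One can always take $N$ of the order of $n+d$ plus the number of nonzero entries of the data.

Our contributions are the following.
\begin{itemize}
\item We propose a \emph{nested sketched primal-dual} (NSPD) method for \eqref{eq:sp}. It has an accelerated iteration complexity and uses only products and measurements.
\item We show that NSPD finds a pair with primal-dual gap $\epsilon$ using $\tilde O(1/(\epsilon\sqrt{\bar\gamma}))$ products, where $\bar\gamma=\max\{\gamma,\epsilon\}$. The matrix it returns has rank $\tilde O(1/\sqrt{\bar\gamma\epsilon})$.
\item We prove that every randomized algorithm needs $\Omega(1/(\epsilon\sqrt{\bar\gamma}))$ products to output an $\epsilon$-optimal matrix, and that the rank bound is also tight up to logarithmic factors.
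\item We apply the method to risk minimization with many semidefinite blocks, including multi-task large margin nearest neighbor (MT-LMNN) metric learning under a trace budget.
\end{itemize}

\paragraph{Notation} For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and trace norms, so that $\|\cA X\|_\infty\le\|X\|_*$. We write $H(X)=\tr(X\ln X)$ and $\KL(X,X')=\tr(X\ln X-X\ln X')$, and $V_\psi$ is the Bregman divergence of $\psi$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $d$ and the accuracy parameters. Running times count exact real arithmetic operations. A scalar proximal step for $\phi_i^*$ and a derivative of $\phi_i$ have unit cost.

\paragraph{Paper Outline} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:summary} compares it with our results. Section~\ref{sec:method} presents the method, its guarantees and its implementation. Section~\ref{sec:lower} states the lower bound, Section~\ref{sec:app} gives applications, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

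\section{Related Work}\label{sec:related}

Smoothing and extragradient methods \cite{Nes07,Nem04} solve the non-smooth case of \eqref{eq:sp} in $\tilde O(1/\epsilon)$ iterations. Each iteration computes a full matrix exponential or projection, usually by an eigenvalue decomposition at cost $O(d^3)$. Stochastic primal-dual coordinate methods \cite{ZX17} have the same proximal step. For a variable with $p$ semidefinite blocks, the doubly stochastic method DSPDC of Yu, Lin and Yang \cite{YLY15} samples the blocks and decomposes one matrix per iteration instead of $p$. Xiao and Liu \cite{XL26} analyze two-sided block sampling without strong convexity. These methods call the proximal mapping less often, but each call remains cubic in the size of a block.

A second line of work replaces the decomposition by matrix-vector products. Matrix multiplicative weights and mirror-prox can be run with random sketches of the exponential \cite{AK07,BBN13,AL17,CDST19}. The best bound we know in which $n$ and $d$ enter only through logarithms is $\tilde O(\epsilon^{-5/2})$ products; see Carmon, Duchi, Sidford and Tian \cite{CDST19}. It comes from $\tilde O(\epsilon^{-2})$ random vectors, each processed by $\tilde O(\epsilon^{-1/2})$ Lanczos steps. Stochastic smoothing \cite{dAEK14} and data subsampling \cite{GH16} give other trade-offs that depend polynomially on the dimension or on Frobenius norms of the data.

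For smooth objectives, the Frank--Wolfe method \cite{Haz08,Jag13} needs $O(1/(\gamma\epsilon))$ approximate eigenvectors, hence $\tilde O(1/(\gamma\epsilon^{3/2}))$ products. That guarantee holds for all objectives that are smooth in the trace norm, a larger class than ours. Faster rates are known under further conditions, such as strong convexity with a low-rank solution \cite{AHHL17}.

When all matrices are diagonal, the game setting is an ordinary matrix game. Its matrix-vector complexity is $\tilde O(\epsilon^{-2/3})$ \cite{KOS26}; see \cite{KS24,WF26} for lower bounds. Lower bounds for computing eigenvectors are proved in \cite{SAR18,BHSW20}. Our lower bound uses the Wishart conditioning argument of \cite{BHSW20}. Its form, a rank times the square root of an inverse accuracy, parallels the bound of \cite{SAR18} for principal component analysis.

Several ingredients of our algorithm are known. The sketch is the Hutch++ trace estimator \cite{MMMW21}. Applying trace estimators to differences of matrices is due to \cite{DM21}, and arranging the differences in a binary tree to \cite{WZZ22}. We remove bias by randomized multilevel estimation \cite{RG15}. The extrapolation step is that of Chambolle and Pock \cite{CP11}. Pulling the iterates toward one reference point is standard in variance reduction \cite{All17,CJST19}, and nested reference points appear in nonconvex minimization \cite{ZXG18}. What is new is a primal-dual iteration that controls the movement of its own iterates on all time scales at once, which is what makes the tree of sketches affordable.

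\section{Summary of Results}\label{sec:summary}

The methods above offer either an accelerated rate or an iteration of nearly linear cost. This leaves two questions.
\begin{itemize}
\item \emph{Can a primal-dual method for \eqref{eq:sp} avoid eigenvalue decompositions altogether and still keep the accelerated rate?}
\item \emph{How many matrix-vector products does \eqref{eq:sp} require?}
\end{itemize}
Theorem~\ref{thm:gap} answers the first question positively. Together with Theorem~\ref{thm:lower}, it answers the second up to logarithmic factors: the number is $1/(\epsilon\sqrt{\bar\gamma})$. Table~\ref{tab} gives the comparison.

\begin{table}[t]
\centering
\begin{tabular}{|c|l|c|c|c|}
\hline
Case&Algorithm&Iterations&Cost per iteration&Overall\\\hline
&Smoothing, mirror-prox \cite{Nes07,Nem04}&$\epsilon^{-1}$&$N+d^3$&$(N+d^3)\epsilon^{-1}$\\
$\gamma=0$&Sketched exponentials \cite{AL17,CDST19}&$\epsilon^{-2}$&$N\epsilon^{-1/2}$&$N\epsilon^{-5/2}$\\
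&NSPD&$\epsilon^{-1}$&$N\epsilon^{-1/2}$&$N\epsilon^{-3/2}$\\\hline
&Accelerated gradient \cite{Nes07}&$\epsilon^{-1/2}$&$N+d^3$&$(N+d^3)\epsilon^{-1/2}$\\
$\gamma=1$&Frank--Wolfe \cite{Haz08,Jag13}&$\epsilon^{-1}$&$N\epsilon^{-1/2}$&$N\epsilon^{-3/2}$\\
&NSPD&$\epsilon^{-1/2}$&$N\epsilon^{-1/2}$&$N\epsilon^{-1}$\\\hline
\end{tabular}
\caption{Complexity of solving \eqref{eq:sp} to accuracy $\epsilon$ when the data are listed entrywise with total size $N$. Logarithmic factors are omitted. The cost per iteration of NSPD is amortized.}\label{tab}
\end{table}

The method rests on a balance between two facts. First, a sketch of rank $r$ estimates $\cA(X-X')$ with error about $\|X-X'\|_*/r$. Second, if the iterates are pulled with weight $2^{-k}$ toward an anchor that stays fixed for $2^k$ steps, then they tolerate an unbiased error that lasts for those $2^k$ steps and is $2^{-k}$ times the distance they move. So a sketch of rank about $2^k$, renewed every $2^k$ steps, is accurate enough on that time scale. We keep one anchor for each $k$, and each of the logarithmically many levels costs $\tilde O(1)$ sketch vectors per iteration.

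\section{Nested Sketched Primal-Dual Method}\label{sec:method}
\subsection{Algorithm and Convergence Properties}

Assume for now that $\gamma>0$. Fix $\lambda\in(0,1]$, let $\kappa=1/(\lambda\gamma)$, and define the two best responses
\[
\sX(w)=\frac{\exp(-M(w)/\lambda)}{\tr\exp(-M(w)/\lambda)}=\argmin_{X\in\cX}\{\ip{M(w)}X+\lambda H(X)\},\qquad
\sy(a)=\argmax_{y\in\cY}\{\ip ay-h(y)\}.
\]
Every primal iterate has the form $\sX(w)$ with $\|w\|_1\le3$, and only $w$ is stored. By convention $\sX(\varnothing)=0$.

The algorithm touches the data only through a randomized routine $\Diff(w,w',r)$, where $r\ge1$. Let $\Delta=\sX(w)-\sX(w')$. For a fixed tolerance $\delta\in(0,1]$, the routine satisfies
\begin{equation}\label{eq:diff}
\E\,\Diff(w,w',r)=\cA\Delta,\qquad
\E\|\Diff(w,w',r)-\cA\Delta\|_\infty^2\le\frac{\|\Delta\|_*^2+\delta}{r^2}.
\end{equation}
Each call uses fresh randomness. We construct the routine in Section~\ref{sec:impl}.

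The \emph{mean} of a list of pairs $(w_s,y_s)$ is the pair $(\bar w,\bar y)$ in which $\bar w$ is the arithmetic mean of the $w_s$. In the risk setting $\bar y$ is the arithmetic mean of the $y_s$. In the game setting it is their coordinatewise geometric mean, normalized to sum to one.

Algorithm~\ref{alg} runs $J\ge1$ epochs of $T=2^K$ iterations, where $K$ is the least positive integer with $2^K\ge64(K+2)\sqrt\kappa$. With $c_n=2e\ln(3n)$, the other parameters are
\begin{equation}\label{eq:par}
\eta=\frac1{4\sqrt\kappa},\qquad R=\sqrt{3c_n},\qquad \rho=16\sqrt{c_nJ\kappa},\qquad \delta=\frac{2^{-J-2}}{\sqrt\kappa}.
\end{equation}
The pair $(\bar w^k,\bar y^k)$ is the anchor of level $k$, and $a^k$ estimates $\cA\sX(\bar w^k)$. The anchor of level $0$ is always the previous iterate.

\begin{algorithm}[t]
\caption{Nested Sketched Primal-Dual (NSPD) Method}\label{alg}
\begin{algorithmic}[1]
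\STATE Let $\tilde w_0=\tilde y_0$ be the uniform distribution (game setting) or $0$ (risk setting).
\STATE $\tilde a_0=\Diff(\tilde w_0,\varnothing,\rho)$.
\FOR{$j=1,\dots,J$}
\STATE Set $(w_t,y_t)=(\tilde w_{j-1},\tilde y_{j-1})$ for all $t\le0$, and $a^K=\tilde a_{j-1}$.
\FOR{$t=1,\dots,T$}
\FOR{each $k=K,K-1,\dots,0$ such that $2^k$ divides $t-1$}
\STATE Let $(\bar w^k,\bar y^k)$ be the mean of $(w_s,y_s)$ over $t-2^k\le s<t$.
\STATE If $k<K$, set $a^k=a^{k+1}+\Diff(\bar w^k,\bar w^{k+1},2^kR)$.
\ENDFOR
\STATE Update the dual and primal iterates:
\begin{align}
y_t&=\argmin_{y\in\cY}\Big\{\eta\big(h(y)-\ip{a^0}y\big)+\gamma\sum_{k=0}^K2^{-k}V_\psi(y,\bar y^k)\Big\},\label{eq:y}\\
w_t&=\frac{\eta(2y_t-y_{t-1})+\sum_{k=0}^K2^{-k}\bar w^k}{\eta+\sum_{k=0}^K2^{-k}}.\label{eq:w}
\end{align}
\ENDFOR
\STATE Let $(\tilde w_j,\tilde y_j)$ be the mean of $(w_t,y_t)$ over $1\le t\le T$.
\STATE $\tilde a_j=\tilde a_{j-1}+\Diff(\tilde w_j,\tilde w_{j-1},\rho)$.
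\ENDFOR
\STATE Output $\hat y=\sy(\tilde a_J)$.
\end{algorithmic}
\end{algorithm}

For $z=(X,y)$ and $z'=(X',y')$ we measure distance by
\begin{equation}\label{eq:V}
V(z,z')=\lambda\KL(X,X')+\gamma V_\psi(y,y')\ \ge\ \frac\lambda2\|X-X'\|_*^2+\frac\gamma2\|y-y'\|_1^2,
\end{equation}
where the lower bound uses the quantum Pinsker inequality. The algorithm never evaluates $\cA X$ exactly, so we compare its iterates with the solution of a slightly shifted problem. For $\xi\in\R^n$, let $z^\xi=(X^\xi,y^\xi)$ be the unique saddle point on $\cX\times\cY$ of
\[
\mathcal L^\xi(X,y)=\ip{M(y)}X+\lambda H(X)+\ip\xi y-h(y).
\]

\begin{theorem}\label{thm:dist}
Suppose Assumption~\ref{as} holds with $\gamma>0$. Let $\tilde z_J=(\sX(\tilde w_J),\tilde y_J)$ and $\xi=\tilde a_J-\cA\sX(\tilde w_J)$. Then Algorithm~\ref{alg} guarantees
\[
\E\|\xi\|_\infty^2\le\frac1\kappa\qquad\text{and}\qquad \E\,V(z^\xi,\tilde z_J)\le2^{1-J}\big(5+\ln(2nd)\big).
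\]
\end{theorem}

\begin{remark}
If the $J+1$ vectors $\tilde a_j$ are computed exactly, the same proof applies with $\xi=0$. The method then converges linearly to the solution of the entropy-regularized problem, with one eigenvalue decomposition per epoch instead of one per iteration.
\end{remark}

The shift is small enough not to affect the order of the objective gap. To obtain an explicit primal solution, we round $\sX(\hat y)$ to a low-rank matrix $\hat X$ as in Section~\ref{sec:impl}. If $\gamma<\epsilon$, we first add $\epsilon\psi/(2\ln(2n))$ to $h$. This gives our main upper bound.

\begin{theorem}\label{thm:gap}
Suppose Assumption~\ref{as} holds. Let $\epsilon\in(0,1)$ and $\bar\gamma=\max\{\gamma,\epsilon\}$, and choose
\[
\lambda=\frac{\epsilon}{102\ln(3d)},\qquad J=\big\lceil\log_2\big(32\kappa^4(5+\ln(2nd))\big)\big\rceil .
\]
With probability at least $2/3$, Algorithm~\ref{alg} followed by rounding returns $\hat y\in\cY$ and a matrix $\hat X\in\cX$ in factored form, of rank $\tilde O(1/\sqrt{\bar\gamma\epsilon})$, such that
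\[
P(\hat X)-D(\hat y)\le\epsilon .
\]
It uses $\tilde O(1/(\epsilon\sqrt{\bar\gamma}))$ products and $\tilde O(1/\sqrt{\bar\gamma\epsilon})$ measurements, and it runs in time $\tilde O(N/(\epsilon\sqrt{\bar\gamma}))$.
\end{theorem}

The time bound uses fast matrix multiplication only to orthonormalize and project sketch vectors. With classical arithmetic, the time grows by an additive $\tilde O(d/(\bar\gamma\epsilon))$ and the numbers of products and measurements stay the same.

\subsection{Efficient Implementation with Matrix-Vector Products}\label{sec:impl}

Given $w$ and $\tau$, standard tools give a polynomial $F$ in $M(w)$, of degree $\tilde O(\lambda^{-1/2})$, such that $\|F^2/\tr F^2-\sX(w)\|_*\le\tau$ with probability at least $0.99$ (Lemma~\ref{lem:root}). We call $F$ a \emph{$\tau$-root} for $w$. The trace of $F^2$ is unknown, so our estimator is built to be invariant under scaling of $F$. The routine $\Diff(w,w',r)$ has three layers.

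\begin{enumerate}
\item \emph{One trial with parameter $r$.} Let $s=\lceil400c_nr\rceil$ and $\tau=\sqrt\delta/(10r)$. Compute $\tau$-roots $F,F'$ for $w,w'$. Draw independent standard Gaussian matrices $\Omega\in\R^{d\times(2s+1)}$ and $G\in\R^{d\times s}$. Let $\Pi$ be the orthogonal projector onto the joint column space of $F^2\Omega$ and $F'^2\Omega$. Return
\begin{equation}\label{eq:trial}
\frac{\cA\cS(F^2)}{\tr\cS(F^2)}-\frac{\cA\cS(F'^2)}{\tr\cS(F'^2)},\qquad\text{where }\ \cS(Y)=\Pi Y+\frac1s(I-\Pi)YGG^T .
\end{equation}
If $w'=\varnothing$, omit everything involving $F'$. If a denominator vanishes, return $0$.
\item \emph{Boosting.} Let $Z(r)$ be the coordinatewise median of $O(\log(2r/\delta))$ independent trials, clipped to $[-2,2]^n$.
\item \emph{Removing the bias.} Draw $l\ge1$ with probability $\pi_l=\frac{27}{20}l^24^{-l}$. With $Z_l=Z(5\cdot2^lr)$, return
\[
\Diff(w,w',r)=Z_0+(Z_l-Z_{l-1})/\pi_l .
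\]
\end{enumerate}

\begin{proposition}\label{prop:diff}
For $\|w\|_1,\|w'\|_1\le3$, and also for $w'=\varnothing$, this routine satisfies \eqref{eq:diff}. In expectation it uses $\tilde O(r\lambda^{-1/2})$ products, $\tilde O(r)$ measurements and time $\tilde O(Nr\lambda^{-1/2}+dr^{1.4})$. With classical arithmetic the last term is $dr^2$.
\end{proposition}

\paragraph{Rounding} Let $F$ be a $\frac1{4\kappa}$-root for $\hat y$, and let $s=\lceil80c_n\sqrt\kappa\rceil$. Draw $\Omega$ and $G$ as above. Let $Q$ be an orthonormal basis of the column space of $F^2\Omega$, and let $\Pi=QQ^T$. We return
\begin{equation}\label{eq:round}
\hat X=\frac{WW^T}{\|W\|_F^2},\qquad W=F\,\big[\,Q,\ \ s^{-1/2}(I-\Pi)G\,\big].
\end{equation}

\section{Lower Bound}\label{sec:lower}

We now let the algorithm know $h$ and $A_1,\dots,A_n$ completely. It learns about $C$ through products $v\mapsto Cv$, chosen adaptively and at random, and it may use unlimited computation. Its queries and its output need not lie in the span of earlier answers.

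\begin{theorem}\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\in(0,\epsilon_0]$. Consider the game setting with any $\gamma\in[0,1]$, or the risk setting with $\gamma=1$, and let $\bar\gamma=\max\{\gamma,\epsilon\}$. For every randomized algorithm that makes at most $c/(\epsilon\sqrt{\bar\gamma})$ products, there is an instance satisfying Assumption~\ref{as}, with $n=O(\epsilon^{-2})$ and $d=O(\epsilon^{-4})$, on which its output $X\in\cX$ has $P(X)>\min P+\epsilon$ with probability at least $0.9$. On that instance, every $\epsilon$-optimal matrix has rank at least $c/\sqrt{\bar\gamma\epsilon}$.
\end{theorem}

In the hard instance, the known matrices force the solution to have rank about $1/\sqrt{\bar\gamma\epsilon}$. The unknown matrix forces its range close to the kernel of a Wishart matrix. A determinant inequality shows that each dimension of such a subspace costs $\Omega(\epsilon^{-1/2})$ products.

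\section{Extension to Several Matrix Variables}\label{sec:app}
\subsection{Matrix Risk Minimization}

Let $\phi_i$ be $1$-Lipschitz and $(1/\gamma)$-smooth convex losses, and let $\mathbf D_i^j$ and $C_j$ be symmetric $d\times d$ matrices. Consider
\begin{equation}\label{eq:mrm}
\min\Big\{\frac1n\sum_{i=1}^n\phi_i\Big(\sum_{j=1}^p\ip{\mathbf D_i^j}{X_j}\Big)+\sum_{j=1}^p\ip{C_j}{X_j}\ :\ X_j\succeq0,\ \sum_{j=1}^p\tr X_j\le B\Big\}.
\end{equation}
This is the multiple-matrix model of \cite{YLY15} with a trace budget in place of the squared Frobenius penalty. Since the regularizers differ, our bounds are not directly comparable with the linear rate proved there.

Let $\Lambda$ be $B$ times the largest spectral norm of the $\mathbf D_i^j$ and $C_j$. Put the blocks on the diagonal of one matrix, and add a zero row and column for the unused budget. Scale the variable by $1/B$, the data by $B/\Lambda$ and the objective by $1/\Lambda$. The losses become $t\mapsto\phi_i(\Lambda t)/\Lambda$. We obtain the risk setting with parameters $\gamma/\Lambda$ and $\epsilon/\Lambda$, and the diagonal blocks of a solution give a solution of \eqref{eq:mrm}.

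For $\epsilon<\gamma\le\Lambda$, Theorem~\ref{thm:gap} therefore gives an $\epsilon$-optimal solution with $\tilde O(\Lambda^{3/2}/(\epsilon\sqrt\gamma))$ products. For dense data, we form the blocks of $M(w)$ and $M(w')$ once in each call to $\Diff$. A product then costs $O(pd^2)$, and the total time is
\[
\tilde O\Big(pd^2\big(n+\sqrt{\Lambda/\epsilon}\big)\frac{\Lambda}{\sqrt{\gamma\epsilon}}\Big),
\]
with no term cubic in $d$.

\subsection{Multi-task Large Margin Nearest Neighbor Problem}

MT-LMNN \cite{PW10} learns a shared metric $X_0$ and one metric $X_j$ for each of $p$ tasks. In the formulation of \cite{YLY15}, triplet $i$ of task $j$ has the loss $\phi(\ip{\mathbf Z_i}{X_0+X_j})$, where $\mathbf Z_i$ is a difference of two rank-one matrices. The linear term is a sum of $O(n)$ rank-one matrices.

With a trace budget, this is an instance of \eqref{eq:mrm} in which a product or a measurement costs $O((n+p)d)$. For $\Lambda\ge1$, NSPD takes time $\tilde O((n+p)d\Lambda^{3/2}/\epsilon)$ with the smoothed hinge loss and $\tilde O((n+p)d(\Lambda/\epsilon)^{3/2})$ with the hinge loss. Both bounds are linear in the feature dimension $d$, up to logarithmic factors.

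\section{Conclusion}\label{sec:conclusion}

We have determined, up to logarithmic factors, the number of matrix-vector products needed to find an $\epsilon$-optimal matrix for \eqref{eq:sp} in high dimension. It is $\epsilon^{-3/2}$ for semidefinite games and $\epsilon^{-1}$ for smooth matrix risk minimization. Our lower bound concerns the matrix itself. Whether the optimal value or the dual vector alone can be found faster is left open. The results are theoretical: we assume exact arithmetic, have not optimized the logarithmic factors, and report no experiments.

\appendix
\section{Convergence Analysis}

\subsection{Some technical lemmas}

Throughout, $q=2\ln(3n)$, so that $q\ge2$, $(n+1)^{2/q}\le e$ and $c_n=eq$. We use four published facts.
\begin{itemize}
\item[(F1)] \cite[Theorem 10.5 and its proof]{HMT11}. Let $s\ge2$ and let $\Omega$ be a standard Gaussian matrix with $2s+1$ columns. If $\Pi$ projects onto the range of $Y\Omega$, then $\E\|(I-\Pi)Y\|_F^2\le2\sum_{j>s}\sigma_j(Y)^2$.
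\item[(F2)] \cite[Theorem 5.10]{Jan97}. A polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$.
\item[(F3)] \cite{KW92}. For a $d\times d$ positive semidefinite matrix, $O(\theta^{-1/2}\log(2d))$ Lanczos steps from a random start give a value in $[(1-\theta)\lambda_{\max},\lambda_{\max}]$ with probability at least $0.99$.
\item[(F4)] \cite[Theorem 4.1]{SV14}. For $b>0$ and $0<\theta\le1/2$, some polynomial of degree $O(\sqrt{\max\{b,\log(1/\theta)\}\log(1/\theta)})$ is within $\theta$ of $e^{-x}$ on $[0,b]$.
\end{itemize}
In (F4) one may use Chebyshev interpolation. It loses only a logarithmic factor in the error, and its coefficients are found in nearly linear time.

\begin{lemma}\label{lem:mart}
If $m_1,\dots,m_L\in\R^n$ are square-integrable martingale differences, then $\E\|\sum_lm_l\|_\infty^2\le c_n\sum_l\E\|m_l\|_\infty^2$.
\end{lemma}
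\begin{proof}
This is Nemirovski's inequality. The function $f=\|\cdot\|_q^2$ satisfies $f(a+b)\le f(a)+\ip{\nabla f(a)}b+(q-1)f(b)$. Hence $\E f(\sum_lm_l)\le q\sum_l\E f(m_l)$. Now use $\|a\|_\infty^2\le f(a)\le e\|a\|_\infty^2$.
\end{proof}

\begin{lemma}\label{lem:root}
Let $\|w\|_1\le3$ and $\tau\in(0,1]$. With $\tilde O(\lambda^{-1/2})$ products one can find a polynomial $F$ in $M(w)$, of degree $\tilde O(\lambda^{-1/2})$, such that $\|F^2/\tr F^2-\sX(w)\|_*\le\tau$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
Write $M=M(w)$, so $\|M\|_2\le4$. Applying (F3) to $4I-M$ gives, with probability at least $0.99$, a number $\mu\in[\lambda_{\min}(M)-\lambda,\lambda_{\min}(M)]$. The spectrum of $(M-\mu I)/(2\lambda)$ then lies in $[0,5/\lambda]$. Let $F$ be the polynomial of (F4), with $\theta=\tau/(17d)$, evaluated at this matrix.

The matrix $Y=\exp(-(M-\mu I)/\lambda)$ satisfies $\|F^2-Y\|_*\le3d\theta$ and $\tr Y\ge1/e$. After both matrices are normalized, their distance is at most $2\|F^2-Y\|_*/\tr Y\le6ed\theta\le\tau$.
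\end{proof}

The next lemma is the Hutch++ estimate \cite{MMMW21} in the form we need.

\begin{lemma}\label{lem:hutch}
Let $s\ge2$, let $\Omega$ and $G$ be as in Section~\ref{sec:impl}, and let $Y$ be a fixed matrix. Let the orthogonal projector $\Pi$ and the matrices $B_0,\dots,B_n$ be functions of $\Omega$. Suppose that the range of $\Pi$ contains that of $Y\Omega$, and that $\|B_i\|_F\le\|(I-\Pi)Y\|_F$ for all $i$. Then, with probability at least $0.99$,
\[
\max_{0\le i\le n}\Big|\frac1s\tr(G^TB_iG)-\tr B_i\Big|\le\frac{10c_n}s\|Y\|_* .
\]
\end{lemma}
\begin{proof}
Given $\Omega$, each of the $n+1$ errors is a centered quadratic polynomial in $G$, with variance at most $2\|B_i\|_F^2/s$. By (F2), the conditional second moment of their maximum is at most $2(n+1)^{2/q}q^2\|(I-\Pi)Y\|_F^2/s$. By (F1),
\[
\E\|(I-\Pi)Y\|_F^2\le2\sum_{j>s}\sigma_j^2\le\frac2s\Big(\sum_{j\le s}\sigma_j\Big)\Big(\sum_{j>s}\sigma_j\Big)\le\frac{\|Y\|_*^2}{2s}.
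\]
So the maximum has second moment at most $c_n^2\|Y\|_*^2/s^2$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:diff}}]
\emph{One trial.} Condition on $F$ and $F'$, and suppose both satisfy Lemma~\ref{lem:root}. Let $Y=F^2/\tr F^2$, $Y'=F'^2/\tr F'^2$ and $\beta=\|Y-Y'\|_*$. The map $\cS$ is linear, so \eqref{eq:trial} is unchanged when $F^2,F'^2$ are replaced by $Y,Y'$.

The range of $\Pi$ contains the ranges of $Y\Omega$, $Y'\Omega$ and $(Y-Y')\Omega$. Put $A_0=I$ and $\theta=10c_n/s\le1/(40r)$. Apply Lemma~\ref{lem:hutch} to $Y$ with $B_i=A_i(I-\Pi)Y$, and likewise to $Y'$ and to $Y-Y'$. With total probability at least $0.95$, both roots are accurate and the errors $e_i=\ip{A_i}{\cS(Y)-Y}$ and $e_i'=\ip{A_i}{\cS(Y')-Y'}$ satisfy
\[
|e_i|\le\theta,\qquad|e_i'|\le\theta,\qquad|e_i-e_i'|\le\theta\beta\qquad(0\le i\le n).
\]
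Coordinate $i$ of \eqref{eq:trial} differs from $\ip{A_i}{Y-Y'}$ by
\[
\frac{u}{1+e_0}-\frac{u'}{1+e_0'},\qquad\text{where }u=e_i-e_0\ip{A_i}Y,\quad u'=e_i'-e_0'\ip{A_i}{Y'}.
\]
We have $|u-u'|\le3\theta\beta$, $|u'|\le2\theta$ and $\theta\le1/2$. So this difference is at most $6\theta\beta+8\theta^2\beta\le10\theta\beta$ in absolute value. The $\ell_\infty$ distance from the trial to $\cA\Delta$ is therefore at most
\begin{equation}\label{eq:good}
10\theta(\|\Delta\|_*+2\tau)+2\tau\le\frac{\|\Delta\|_*+\sqrt\delta}{4r}.
\end{equation}
If $w'=\varnothing$, then $\|\Delta\|_*=1$ and the error is at most $4\theta+\tau$, so the same bound holds.

\emph{Boosting.} By Hoeffding's inequality, more than half of $O(\log(2r/\delta))$ trials obey \eqref{eq:good}, except with probability $\delta/(32r^2)$. In that case so does the clipped median, because $\cA\Delta\in[-2,2]^n$. Its error never exceeds $4$. Hence
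\[
\E\|Z(r)-\cA\Delta\|_\infty^2\le\frac{\|\Delta\|_*^2+\delta}{8r^2}+\frac\delta{2r^2}\le\frac{\|\Delta\|_*^2+\delta}{r^2}.
\]

\emph{Removing the bias.} Let $\sigma^2=(\|\Delta\|_*^2+\delta)/(5r)^2$. Then $\E\|Z_l-\cA\Delta\|_\infty^2\le4^{-l}\sigma^2$, and so $\E\|Z_l-Z_{l-1}\|_\infty^2\le9\cdot4^{-l}\sigma^2$. The mean of the output telescopes to $\lim_l\E Z_l=\cA\Delta$. The correction term has second moment at most $\sum_l9\cdot4^{-l}\sigma^2/\pi_l\le16\sigma^2$. The root mean square error of the output is thus at most $5\sigma$, which proves \eqref{eq:diff}.

\emph{Cost.} Given an orthonormal basis for the range of $\Pi$, the matrix $\cS(F^2)$ is a sum of $O(s)$ rank-one matrices, obtained by applying $F$ to $O(s)$ vectors. So a trial uses $\tilde O(s\lambda^{-1/2})$ products and $O(s)$ measurements.

The basis and the projections cost $O(ds\min\{d,s\})$ by Gram--Schmidt. If the columns are split in halves recursively and the projections use matrix multiplication with exponent below $2.4$ \cite{CW90}, they cost $O(ds^{1.4})$. Level $l$ has $s=O(2^lc_nr)$ and is drawn with probability $O(l^24^{-l})$. Summing over $l$ gives the stated bounds.
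\end{proof}

\subsection{Convergence in distance}

We first analyze one epoch. Write $X_t=\sX(w_t)$ and $z_t=(X_t,y_t)$, and identify each anchor $(\bar w,\bar y)$ with the point $(\sX(\bar w),\bar y)$. All dual vectors have $\ell_1$ norm at most one. By \eqref{eq:w} and induction, all vectors $w$ have $\ell_1$ norm at most three.

If $\bar z$ is the mean of points $z_s$, then $\avg_sV(u,z_s)-V(u,\bar z)$ does not depend on $u$, and it is nonnegative at $u=\bar z$. Hence
\begin{equation}\label{eq:mean}
V(u,\bar z)\le\avg_sV(u,z_s)\qquad\text{for all }u\in\cX\times\cY .
\end{equation}

\begin{proposition}\label{prop:epoch}
Consider an epoch that starts at $z_0$ with $a^K=\cA X_0+\xi$, and let $z^+$ be the mean of $z_1,\dots,z_T$. Let $\xi'$ be any random vector, possibly depending on this and later epochs, and let $u=z^{\xi'}$. Then
\[
\E\,V(u,z^+)\le\frac18\E\,V(u,z_0)+\frac2\gamma\E\|\xi-\xi'\|_\infty^2+\sqrt\kappa\,\delta .
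\]
\end{proposition}

\begin{proof}
A \emph{window} of level $k$ is a set $I=\{b2^k+1,\dots,(b+1)2^k\}\subset\{1,\dots,T\}$. During $I$ the anchor of level $k$ is a fixed point $\bar z_I=(\bar X_I,\bar y_I)$. We also write it as $\bar z_t^k=(\bar X_t^k,\bar y_t^k)$ for $t\in I$.

For a window $I$ of level $k<K$, let $I'$ be the window of level $k+1$ that contains it, and put $\Delta_I=\bar X_I-\bar X_{I'}$. Let $\nu_I$ be the error of the call to $\Diff$ that estimates $\cA\Delta_I$. Below, sums over $I$ range over the windows of levels less than $K$, of which there are fewer than $2T$. Since $\bar z_t^0=z_{t-1}$, at time $t$ we have
\begin{equation}\label{eq:a0}
a^0=\cA X_{t-1}+\xi+\nu_t,\qquad\nu_t=\sum_{I\ni t}\nu_I .
\end{equation}

\emph{Step 1: one iteration.} Write $u=(X,y)$. Up to a multiple of the identity, $\lambda\ln\sX(w)=-M(w)$. So \eqref{eq:w} says that $X_t$ minimizes over $\cX$ the function
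\[
\eta\big(\ip{M(2y_t-y_{t-1})}{\cdot}+\lambda H(\cdot)\big)+\lambda\sum_k2^{-k}\KL(\cdot,\bar X_t^k).
\]
This function is $(\eta+\sum_k2^{-k})\lambda H$ plus an affine function. Similarly, the objective in \eqref{eq:y} is $(\eta+\sum_k2^{-k})\gamma\psi$ plus a convex function. The sum of the two objectives at $u$ therefore exceeds its value at $z_t$ by at least $(\eta+\sum_k2^{-k})V(u,z_t)$. That is,
\begin{equation}\label{eq:three}
\eta E_t+\eta V(u,z_t)\le\sum_{k=0}^K2^{-k}\big[V(u,\bar z_t^k)-V(u,z_t)-V(z_t,\bar z_t^k)\big],
\end{equation}
where
\[
E_t=\ip{M(2y_t-y_{t-1})}{X_t-X}+\lambda H(X_t)-\lambda H(X)+\ip{a^0}{y-y_t}+h(y_t)-h(y).
\]
Put $\Gamma_t=\ip{y-y_t}{\cA(X_t-X)}$. Substituting \eqref{eq:a0} gives the identity
\begin{align*}
E_t={}&\big[\mathcal L^{\xi'}(X_t,y)-\mathcal L^{\xi'}(X,y_t)\big]-\Gamma_t+\Gamma_{t-1}\\
&+\ip{y_t-y_{t-1}}{\cA(X_t-X_{t-1})}+\ip{\xi-\xi'+\nu_t}{y-y_t}.
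\end{align*}
The bracket is nonnegative because $u$ is the saddle point of $\mathcal L^{\xi'}$. By \eqref{eq:V}, Young's inequality and $\eta\sqrt\kappa=1/4$,
\begin{gather*}
\eta|\Gamma_t|\le\tfrac14V(u,z_t),\qquad\eta|\ip{y_t-y_{t-1}}{\cA(X_t-X_{t-1})}|\le\tfrac14V(z_t,z_{t-1}),\\
|\ip{\xi-\xi'}{y-y_t}|\le\tfrac12V(u,z_t)+\gamma^{-1}\|\xi-\xi'\|_\infty^2 .
\end{gather*}

\emph{Step 2: telescoping on every level.} The first anchor of each level is $z_0$, and each later anchor is the mean over the preceding window. By \eqref{eq:mean},
\[
2^{-k}\sum_{t=1}^T\big[V(u,\bar z_t^k)-V(u,z_t)\big]\le V(u,z_0)-\avg_{T-2^k<t\le T}V(u,z_t).
\]
For $k=0$ the last term is $V(u,z_T)$, which absorbs $\eta\Gamma_T$. For the other levels we drop it. Define the movement on scale $k$ and the total movement by
\[
\cD_k=2^{-k}\sum_{t=1}^TV(z_t,\bar z_t^k),\qquad\cD=\sum_{k=0}^K\cD_k .
\]
Note that $\cD_0=\sum_tV(z_t,z_{t-1})$. Summing \eqref{eq:three} over $t$ now gives
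\begin{equation}\label{eq:sum}
\frac\eta2\sum_tV(u,z_t)+\frac34\cD\le\Big(K+\frac54\Big)V(u,z_0)+\frac{\eta T}\gamma\|\xi-\xi'\|_\infty^2+\eta\sum_t\ip{\nu_t}{y_t-y}.
\end{equation}

\emph{Step 3: the sketching errors.} Put $m_I=\eta|I|\nu_I$. The last term of \eqref{eq:sum} equals
\[
\sum_I\avg_{t\in I}\ip{m_I}{y_t-\bar y_I}+\sum_I\ip{m_I}{\bar y_I-y_0}+\Big\langle\sum_Im_I,\,y_0-y\Big\rangle .
\]
By \eqref{eq:V} and Young's inequality, the first sum is at most $\frac14\cD+\frac2\gamma\sum_I\|m_I\|_\infty^2$. In the same way, the third term is at most $\frac12V(u,z_0)+\frac1\gamma\|\sum_Im_I\|_\infty^2$.

The movement also controls the matrices that were sketched. For every $t\in I$, the triangle inequality and \eqref{eq:V} give
\[
\lambda\|\Delta_I\|_*^2\le4V(z_t,\bar z_I)+4V(z_t,\bar z_{I'}).
\]
Average over $t\in I$ and sum over the windows of level $k$. The result is at most $4\cD_k+8\cD_{k+1}$. Hence $\lambda\sum_I\|\Delta_I\|_*^2\le12\cD$. Inserting these bounds in \eqref{eq:sum} and using \eqref{eq:mean} for $z^+$, we get on every sample path
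\begin{align}
\frac{\eta T}2V(u,z^+)+\frac\lambda{24}\sum_I\|\Delta_I\|_*^2\le{}&(K+2)V(u,z_0)+\frac{\eta T}\gamma\|\xi-\xi'\|_\infty^2\notag\\
&+\sum_I\ip{m_I}{\bar y_I-y_0}+\frac2\gamma\sum_I\|m_I\|_\infty^2+\frac1\gamma\Big\|\sum_Im_I\Big\|_\infty^2 .\label{eq:path}
\end{align}

\emph{Step 4: expectations.} The second line of \eqref{eq:path} does not involve $u$. Order the windows as the algorithm opens them. The anchors $\bar z_I$ and $\bar z_{I'}$ are fixed before the call for $I$ is made. By \eqref{eq:diff}, the $m_I$ are therefore martingale differences with
\[
\E\|m_I\|_\infty^2\le\frac{\eta^2}{R^2}\big(\E\|\Delta_I\|_*^2+\delta\big),
\]
and each term $\ip{m_I}{\bar y_I-y_0}$ has mean zero. By Lemma~\ref{lem:mart}, $c_n\ge2$ and \eqref{eq:par}, the expectation of the second line is at most
\[
\frac{2c_n\eta^2}{\gamma R^2}\sum_I\big(\E\|\Delta_I\|_*^2+\delta\big)\le\frac\lambda{24}\sum_I\E\|\Delta_I\|_*^2+\frac{T\delta}{12}.
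\]
The sums of $\|\Delta_I\|_*^2$ are bounded, and they cancel. Divide by $\eta T/2$ and use $\eta T\ge16(K+2)$ to finish the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dist}}]
Let $\tilde X_j=\sX(\tilde w_j)$, $\tilde z_j=(\tilde X_j,\tilde y_j)$ and $\xi_j=\tilde a_j-\cA\tilde X_j$, so that $\xi=\xi_J$. By \eqref{eq:diff}, $(\xi_j)$ is a martingale with mean zero. Its initial value and each increment have second moment at most $5/\rho^2$ in the $\ell_\infty$ norm. Lemma~\ref{lem:mart} gives $\E\|\xi\|_\infty^2\le5c_n(J+1)/\rho^2\le1/\kappa$.

Let $v_j=\E\,V(z^\xi,\tilde z_j)$. Since $\|M(\tilde w_0)\|_2\le2$, we have $\tilde X_0\succeq e^{-4/\lambda}I/d$. Also $V_\psi(y,\tilde y_0)=\psi(y)\le\ln(2n)$. Hence $v_0\le4+\ln(2nd)$, and by Proposition~\ref{prop:epoch} all $v_j$ are finite.

By \eqref{eq:V}, $\lambda\E\|\tilde X_l-\tilde X_{l-1}\|_*^2\le4(v_l+v_{l-1})$. So Lemma~\ref{lem:mart} and \eqref{eq:diff} give
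\[
\frac2\gamma\E\|\xi-\xi_j\|_\infty^2\le\frac{2c_n}{\gamma\rho^2}\sum_{l=j+1}^J\Big(\frac{4(v_l+v_{l-1})}\lambda+\delta\Big)\le\frac1{16}\sum_{l=j}^Jv_l+\delta .
\]
Apply Proposition~\ref{prop:epoch} to the epoch that starts at $\tilde z_j$, with $\xi'=\xi_J$. This yields
\[
v_{j+1}\le\frac18v_j+\frac1{16}\sum_{l=j}^Jv_l+2\sqrt\kappa\,\delta\qquad(0\le j<J).
\]
Multiply by $2^{j+1}$ and sum over $j$. For $\Sigma=\sum_{j=0}^J2^jv_j$ we obtain
\[
\Sigma-v_0\le\tfrac14\Sigma+\tfrac14\Sigma+2^{J+2}\sqrt\kappa\,\delta=\tfrac12\Sigma+1 .
\]
Thus $2^Jv_J\le\Sigma\le2(v_0+1)$, as claimed.
\end{proof}

\subsection{Convergence of the objective gap}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gap}}]
Adding $\epsilon\psi/(2\ln(2n))$ to $h$ preserves Assumption~\ref{as}, with $\gamma$ replaced by $\epsilon/(2\ln(2n))$ in the risk setting, where it replaces each loss by a Moreau envelope. In the game setting it increases $\gamma$ by that amount. The analysis above uses only the convexity of $h-\gamma\psi$, so in both settings we may run it with $\gamma=\epsilon/(2\ln(2n))$. The change lowers $P$ by at most $\epsilon/2$ and does not raise $D$. It therefore suffices to reach a gap of $\epsilon/2$ when $\gamma\ge\bar\gamma/(2\ln(2n))$.

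\emph{A bound on the gap.} Let $M'=M(\hat y)-\lambda_{\min}(M(\hat y))I$, so $0\preceq M'\preceq4I$. The function $h^*$ is $(1/\gamma)$-smooth in the $\ell_\infty$ norm, and $\hat y=\nabla h^*(\tilde a_J)$. For every $X\in\cX$ we thus have
\begin{equation}\label{eq:gapid}
P(X)-D(\hat y)=\ip{M'}X+\big[h^*(\cA X)+h(\hat y)-\ip{\hat y}{\cA X}\big]\le\ip{M'}X+\frac{\|\cA X-\tilde a_J\|_\infty^2}{2\gamma}.
\end{equation}

\emph{The matrix $\sX(\hat y)$.} Since $-\ln d\le H\le0$ on $\cX$, we have $\ip{M'}{\sX(\hat y)}\le\lambda\ln d$. By strong convexity, $\sy$ is $(1/\gamma)$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $\sX$ is $(1/\lambda)$-Lipschitz from $\ell_1$ to the trace norm. We also have
\[
y^\xi=\sy(\cA X^\xi+\xi),\qquad X^\xi=\sX(y^\xi),\qquad\hat y=\sy(\cA\tilde X_J+\xi).
\]
Hence $\|\sX(\hat y)-X^\xi\|_*\le\kappa\|\tilde X_J-X^\xi\|_*$, and
\[
\|\cA\sX(\hat y)-\tilde a_J\|_\infty\le\|\xi\|_\infty+2\kappa\|\tilde X_J-X^\xi\|_* .
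\]
By Theorem~\ref{thm:dist}, \eqref{eq:V} and the choice of $J$, the second moment of the right side is at most $2/\kappa+16\kappa^3v_J\le3/\kappa$. So $\|\cA\sX(\hat y)-\tilde a_J\|_\infty^2\le30/\kappa$ with probability at least $0.9$.

\emph{Rounding.} Condition on $\hat y$ and on an accurate root $F$, scaled so that $Y=F^2$ has unit trace. In \eqref{eq:round} we have, for every symmetric $A$,
\[
\ip A{WW^T-Y}=\frac1s\tr(G^TBG)-\tr B,\qquad B=(I-\Pi)FAF(I-\Pi).
\]
In particular $\E\,WW^T=Y$. If $\|A\|_2\le1$, H\"older's inequality for Schatten norms gives
\[
\|B\|_F\le\|(I-\Pi)Y(I-\Pi)\|_F\le\|(I-\Pi)Y\|_F .
\]
Apply Lemma~\ref{lem:hutch} with $A=I,A_1,\dots,A_n$. With probability at least $0.99$, all these errors are at most $\theta=1/(8\sqrt\kappa)$. Then $\|W\|_F^2\ge1/2$ and
\[
\|\cA\hat X-\cA\sX(\hat y)\|_\infty\le4\theta+\frac1{4\kappa}\le\frac1{\sqrt\kappa}.
\]
Moreover, $\E\ip{M'}{WW^T}=\ip{M'}Y\le\lambda\ln d+1/\kappa\le\lambda\ln(3d)$. By Markov's inequality, $\ip{M'}{WW^T}\le10\lambda\ln(3d)$ with probability at least $0.9$.

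All these events hold together with probability at least $0.78$. Then \eqref{eq:gapid} gives
\[
P(\hat X)-D(\hat y)\le20\lambda\ln(3d)+\frac{2\cdot30+2}{2\gamma\kappa}\le51\lambda\ln(3d)=\frac\epsilon2 .
\]

\emph{Complexity.} In one epoch, level $k$ makes $T/2^k$ calls to $\Diff$ with parameter $2^kR$. The parameters of all calls in the algorithm therefore sum to $JKRT+(J+1)\rho=\tilde O(\sqrt\kappa)$. The rounding has rank $\tilde O(\sqrt\kappa)$ and costs no more than one call with a parameter of that size. The vector updates cost $\tilde O(n)$ per iteration on average.

By Proposition~\ref{prop:diff}, the expected totals are $\tilde O(\sqrt{\kappa/\lambda})$ products, $\tilde O(\sqrt\kappa)$ measurements and time $\tilde O(N\sqrt{\kappa/\lambda}+d\kappa^{0.7})$. Here $\kappa=\tilde O(1/(\bar\gamma\epsilon))$. Since $\bar\gamma\ge\epsilon$, we have $(\bar\gamma\epsilon)^{-0.7}\le1/(\epsilon\sqrt{\bar\gamma})$, so the last term is absorbed. With classical arithmetic it is $d\kappa$ instead. Stopping the algorithm when one of the three totals exceeds $100$ times its bound lowers the success probability by at most $0.03$.
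\end{proof}

\section{Proof of the Lower Bound}

The notation of this appendix is independent of that of Algorithm~\ref{alg}. Let $r$ be the largest power of two not exceeding $1/(320\sqrt{\bar\gamma\epsilon})$, and let
\[
k=\lfloor(2880\epsilon)^{-1/2}\rfloor,\qquad m=r^2k^4,\qquad T=\lfloor rk/100\rfloor+r .
\]
We take $\epsilon_0$ so small that $r\ge4$ and $k\ge100$. Then $T<rk/48$. Let $Z\in\R^{m\times(m-m/k)}$ have independent $\mathcal N(0,1/m)$ entries, and let $E\in\R^{m\times r}$ consist of the first $r$ columns of the identity.

\subsection{Adaptive products with a Wishart matrix}

\begin{lemma}\label{lem:wishart}
Suppose a randomized algorithm makes at most $T$ adaptive products with $ZZ^T$. Let $\mathcal U$ be the span of its queries. With probability at least $0.99$, both of the following hold.
\begin{itemize}
\item[(a)] Every unit vector $x\in\mathcal U$ satisfies $\|E^Tx\|^2\le2\|Z^Tx\|+8/k$.
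\item[(b)] Every subspace of $\mathcal U$ on which $\|Z^Tx\|\le4\|x\|/k$ has dimension at most $24T/k$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix the random bits of the algorithm. By orthonormalizing and adding queries, we may assume that the queries are orthonormal vectors $u_1,\dots,u_T$.

At step $t$ we first reveal $Z^Tu_t$. Write its component orthogonal to $q_1,\dots,q_{t-1}$ as $\ell_tq_t$, with $\ell_t>0$ and $\|q_t\|=1$. We then reveal $Zq_t$, and let $g_t$ be its component orthogonal to $u_1,\dots,u_t$. The revealed vectors determine $ZZ^Tu_t$.

Each revealed vector is a linear function of $Z$ chosen on the basis of the past. By induction, given the past, the restriction of $Z$ to the orthogonal complements of the revealed $u$'s and $q$'s has independent $\mathcal N(0,1/m)$ entries. So, conditionally on the past, $m\ell_t^2$ is chi-squared with $m-m/k-t+1$ degrees of freedom. Likewise, $g_t$ is centered Gaussian with covariance $(I-\sum_{s\le t}u_su_s^T)/m$.

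Let $U,Q,G$ be the matrices with columns $u_t,q_t,g_t$, and put $L=U^TZQ$. We have $u_t^TZq_s=0$ for $s>t$, and $u_t^Tg_s=0$ for $s\ge t$. Therefore $L$ is lower triangular, and
\[
L=\diag(\ell_1,\dots,\ell_T)+U^TG,\qquad Z^TU=QL^T .
\]

Since $T^2\le m$, each entry of $G^TG-I$ has second moment at most $3/m$, and so does each $\ell_t^2-(1-1/k)$. Each entry of $E^TG$ has second moment at most $1/m$. The expected sum of all these squares is at most $7T^2/m<0.01/k^2$. So, with probability at least $0.99$,
\[
\|G\|_2\le1+\frac1k,\qquad\|E^TG\|_2\le\frac1k,\qquad\ell_t\ge1-\frac2k\quad\text{for all }t .
\]
Assume this event, and let $x=U\alpha$ be a unit vector. Splitting $x$ along the range of $E$ and its complement gives
\[
|\ip x{G\alpha}|\le\frac1k+\Big(1+\frac1k\Big)\sqrt{1-\|E^Tx\|^2}\le1+\frac2k-\frac12\|E^Tx\|^2 .
\]
Consequently,
\begin{equation}\label{eq:accretive}
\ip\alpha{L\alpha}=\sum_t\ell_t\alpha_t^2+\ip x{G\alpha}\ge\frac12\|E^Tx\|^2-\frac4k .
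\end{equation}
Since $\ip\alpha{L\alpha}\le\|L^T\alpha\|=\|Z^Tx\|$, this proves (a).

For (b), let $L_1=L+(4/k)I$ and $s=8/k$. The matrix $L_1$ is lower triangular with diagonal entries at least one. By \eqref{eq:accretive}, $L_1+L_1^T\succeq0$, and hence
\[
L_1L_1^T+s^2I\preceq(L_1+sI)(L_1+sI)^T .
\]
Take determinants and divide by $\det(L_1)^2$ to get
\[
\prod_{j=1}^T\Big(1+\frac{s^2}{\sigma_j(L_1)^2}\Big)\le(1+s)^{2T}.
\]
So at most $2Ts/\ln2\le24T/k$ singular values of $L_1$ are at most $s$. On a subspace as in (b) we have $\|L_1^T\alpha\|\le s\|\alpha\|$, and the min-max principle gives the claim.
\end{proof}

\subsection{The hard instance}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\emph{Construction.} Let $d=m+1$. All data vanish on the last coordinate, so we identify $X\in\cX$ with its leading $m\times m$ block, which has trace at most one. Let $S$ be diagonal, with its first $r$ entries equal to $k^{-1/2}$ and the others equal to one. Put
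\[
C=\tfrac19SZZ^TS .
\]
Consider the $r^2$ matrices $O$ obtained by multiplying a diagonal matrix, whose diagonal is a row of an $r\times r$ Hadamard matrix, by a power of the cyclic shift. Each $O$ is an orthogonal matrix, and together they form an orthogonal basis of $\R^{r\times r}$. The $n=2r^2$ matrices $A_i$ are $\pm\frac12E(O+O^T)E^T$. Let $b_i=\ip{A_i}{EE^T}/(40r)$.

In the game setting we use this vector $b$. In the risk setting we take $\phi_i(t)=(t-b_i)^2/4$ for $|t-b_i|\le2$, extended linearly outside this range. For $X\in\cX$, the residuals $t_i=\ip{A_i}X-b_i$ satisfy
\begin{equation}\label{eq:parseval}
\frac1n\sum_it_i^2=\frac1r\Big\|E^TXE-\frac I{40r}\Big\|_F^2 .
\end{equation}
In the risk setting, $h^*(\cA X)=\frac1{4n}\sum_it_i^2$. In the game setting the residuals come in opposite pairs and $\gamma\le\bar\gamma$, so
\[
h^*(\cA X)\ge\bar\gamma\ln\Big(\frac1n\sum_i\cosh\frac{t_i}{\bar\gamma}\Big)\ge\bar\gamma\ln\Big(1+\frac1{2n\bar\gamma^2}\sum_it_i^2\Big).
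\]
In both settings it follows that $P\ge0$. Using $e^x-1\le2x$ on $[0,1]$, it also follows that
\begin{equation}\label{eq:conseq}
P(X)\le\epsilon\quad\Longrightarrow\quad\ip CX\le\epsilon\ \text{ and }\ \frac1n\sum_it_i^2\le4\bar\gamma\epsilon .
\end{equation}

\emph{The optimal value is zero.} For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$ \cite{DS01}. So $\|Z\|_2\le3$ with probability at least $0.99$, and then Assumption~\ref{as} holds.

The kernel of $Z^T$ is distributed as the range of a standard Gaussian matrix $\Gamma\in\R^{m\times m/k}$. With probability at least $0.99$, $\|\Gamma\|_2\le3\sqrt m$ and $\sigma_r(E^T\Gamma)\ge\frac12\sqrt{m/k}$. Then $W=\Gamma(E^T\Gamma)^\dagger$ satisfies
\[
Z^TW=0,\qquad E^TW=I,\qquad\|W\|_2\le6\sqrt k .
\]
The matrix $W_1=k^{-1/2}S^{-1}W$ has $E^TW_1=I$ and $\|W_1\|_F^2\le37r$. Hence $X=W_1W_1^T/(40r)$ is feasible, its residuals vanish, and $\ip CX=0$. So $\min P=0$.

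\emph{Structure of an $\epsilon$-optimal matrix.} Suppose $P(X)\le\epsilon$. By \eqref{eq:parseval} and \eqref{eq:conseq}, at most $r/4$ eigenvalues of $E^TXE$ differ from $1/(40r)$ by more than $4\sqrt{\bar\gamma\epsilon}\le1/(80r)$. So at least $3r/4$ of them are at least $1/(80r)$. This proves the claim about the rank.

Let the diagonal matrix $\Theta$ hold these eigenvalues, let $B$ hold their orthonormal eigenvectors, and put $Y=XEB\Theta^{-1/2}$. The matrix $X^{1/2}EB\Theta^{-1/2}$ has orthonormal columns, so $YY^T\preceq X$. Therefore
\[
\|Z^TSY\|_F^2\le9\ip CX\le9\epsilon,\qquad E^TSY=k^{-1/2}B\Theta^{1/2}.
\]
At most $r/4$ squared singular values of $Z^TSY$ exceed $36\epsilon/r$. Hence there is a subspace of vectors $\beta$, of dimension at least $r/2$, on which $x=SY\beta$ satisfies
\[
\|Z^Tx\|^2\le\frac{36\epsilon}r\|\beta\|^2,\qquad\|E^Tx\|^2\ge\frac{\|\beta\|^2}{80rk}.
\]
These vectors $x$ form a subspace $\mathcal W$ of the column space of $SXE$, with $\dim\mathcal W\ge r/2$. Since $2880\epsilon k^2\le1$,
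\begin{equation}\label{eq:W}
\|Z^Tx\|^2\le\frac1k\|E^Tx\|^2\qquad\text{for all }x\in\mathcal W .
\end{equation}

\emph{Counting products.} Consider an algorithm that makes at most $rk/100$ products with $C$ and outputs $X$. Each product can be simulated by one product with $ZZ^T$. After it stops, we also query the $r$ columns of $SXE$. This makes at most $T$ products.

With probability at least $0.97$, the instance satisfies Assumption~\ref{as}, $\min P=0$, and the conclusions of Lemma~\ref{lem:wishart} hold. Suppose that on this event $P(X)\le\epsilon$. Then $\mathcal W\subset\mathcal U$. For a unit vector $x\in\mathcal W$, let $a=k\|Z^Tx\|$. By \eqref{eq:W} and part (a) of the lemma, $a^2\le2a+8$, so $a\le4$. Part (b) now gives $r/2\le24T/k$, which contradicts $T<rk/48$.

Thus, with probability at least $0.97$ over $Z$ and the random bits, the instance is valid and the algorithm fails. Some fixed valid $Z$ therefore makes it fail with probability at least $0.9$. Finally, $rk/100=\Omega(1/(\epsilon\sqrt{\bar\gamma}))$, $n=O(\epsilon^{-2})$ and $d=O(\epsilon^{-4})$.
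\end{proof}

\end{document}
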